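\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Q{{\bf Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{Simplifying the Proof of Feedback Loops in Link Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A link recommender that is retrained on responses to its own suggestions can amplify exposure bias. Gupta, Wang, Lipton, and Wang (2021) proved that, except with exponentially small probability, one round of retraining shifts every pair of categories toward the one that is linked more often. Their argument controls two stages of sampling separately and carries the errors through ratios of random variables. We give a half-page proof of the same theorem. Raising a conditional probability to a suitable random power cancels the random denominator, and the theorem then reduces to the sign of one derivative. The only tools are Markov's inequality, the union bound, and $1+u\le e^u$. The proof also yields an explicit exponent, whose order in the number of categories cannot be improved when recommendations are balanced.
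\end{abstract}

\section{Introduction}
\label{sec:introduction}

Recommender systems (RSs) for citation and social networks help to produce the data on which they are later trained. A category of nodes that users rarely notice collects few links. The retrained system then suggests it less often, and it collects fewer links still. A small example shows the effect.

\begin{example}[\textbf{One Round of Retraining}]
An RS splits $1000$ recommendations evenly between two equally relevant fields. Authors cite half of the recommended papers that they notice, but they notice $40\%$ of those from the first field and $80\%$ of those from the second. The fields collect about $100$ and $200$ citations. If new recommendations are drawn in proportion to these counts, the split moves from $500:500$ to about $333:667$.
\end{example}

\citet[Theorem~5.1]{gupta2021} show that, with high probability, such a shift occurs for all pairs of categories at once. We regard this as their main theorem: it is the theoretical finding singled out in their conclusion, and it has the longest proof in their paper. Their results on risk estimation are independent of it, and we do not revisit them.

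The difficulty in the theorem is that the next recommendations are sampled from link counts divided by their total $T$, which is itself random. The original proof handles this with two perturbation lemmas for ratios, three families of tolerances that must be matched to each other, two applications of Hoeffding's inequality, and a conditioning step that joins the stages.

We remove the denominator instead. Given the link counts, Markov's inequality bounds the probability $p$ that a pair of categories fails to shift by $e^{nW/T}$, where $n$ is the number of recommendations and $W$ is linear in the counts. There cannot be more links than recommendations, so $T/n\le 1$ and
\[
  p\;\le\; p^{T/n}\;\le\; e^{W}.
\]
The mean of $e^W$ is a product of two binomial generating functions. We therefore never need to show that any random quantity is close to its mean.

We begin by stating the model and the theorem (Section~\ref{sec:feedback}); the entire proof is Appendix~\ref{app:feedback}. We then give two supplements that the proof does not need: a closed form for the exponent and a lower bound on the failure probability (Section~\ref{sec:exponent}).

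\section{Related Work}
\label{sec:related}

Feedback in RSs has been studied both empirically and theoretically. \citet{chaney2018} and \citet{mansoury2020} observe homogenization and bias amplification in simulations. \citet{jiang2019} analyze the degeneration of user interests. \citet{depasquale2026} discuss bias amplification from the viewpoint of control. The closest work is that of \citet{gupta2021}, to whom the model and the theorem are due. We know of no proof of that theorem other than the one in their Appendix~C.

The training process resembles a Wright--Fisher model with selection, or one step of a particle filter. \citet{vitanyi1999} uses Chernoff bounds to compare a sampled population with its deterministic update. \citet[Theorem~4.2]{roitershtein2019} compare a Wright--Fisher chain with the replicator dynamics by combining Hoeffding's inequality with a Lipschitz estimate. \citet[Lemma~4]{douc2011} bound a random ratio by controlling its numerator and denominator separately. \citet{delmoral2011} develop general concentration inequalities for particle systems, where passing to unnormalized quantities is a familiar device. These works show that a random state is near a deterministic one. In contrast, we bound the probability of a wrong ordering directly.

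Our ingredients are classical. The exponential form of Markov's inequality, and the observation that a negative slope at zero gives exponential decay, belong to the method of \citet{chernoff1952}. Bounding a conditional probability by a fractional power before averaging is the device of \citet{gallager1965} in channel coding. Our contribution is to take that power to be the random fraction $T/n$, which cancels the normalization in this model. The lower bound is a standard two-point argument with the Bhattacharyya coefficient \citep{kailath1967}.

\section{Feedback Loops}
\label{sec:feedback}

\paragraph{Notation.}
There are $C\ge2$ categories, and the RS makes $n$ recommendations per round. A recommendation from category $v\in[C]$ becomes a link with probability $q_v\in[0,1]$, the product of an exposure probability and a link probability given exposure. The fraction of recommendations from category $v$ in round $t$ is $\kappa^{(t)}_v$. We write $\kappa=\kappa^{(t)}$ and condition on it throughout.

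\paragraph{Iterative Training Process.}
A round has two stages. First, users respond to the recommendations, which gives independent link counts
\[
  N_v\sim\text{Binomial}(n\kappa_v,q_v),\qquad T=\sum_{v\in[C]}N_v\le n.
\]
Second, given $N=(N_1,\dots,N_C)$, the RS draws its next recommendations:
\[
  M\sim\text{Multinomial}(n,N/T),\qquad \kappa^{(t+1)}=M/n.
\]
The event of interest is
\[
  A^{(t)}=\bigcap_{v>w}\left\{\kappa^{(t+1)}_{vw}>\kappa^{(t)}_{vw}\right\},
  \qquad\text{where}\quad
  \kappa^{(t)}_{vw}=\frac{\kappa^{(t)}_v}{\kappa^{(t)}_v+\kappa^{(t)}_w}.
\]

\paragraph{Degenerate Cases.}
We take every $\kappa_v$ to be positive. This is implicit in \citet{gupta2021}, who divide by $\kappa_v$. It is also necessary, because an absent category stays absent and then $A^{(t)}$ cannot occur. Their model leaves the case $T=0$ and ratios of the form $0/0$ undefined. We set $M=0$ when $T=0$ and count any undefined ratio as a failure of $A^{(t)}$, so our lower bounds on $\P(A^{(t)}\mid\kappa^{(t)})$ hold under every other convention as well.

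\begin{theorem}[\textbf{Feedback Loops}]\label{thm:main}
Let $q_1<\dots<q_C$. There is a constant $r>0$, depending only on $\kappa^{(t)}$ and $q$, such that
\begin{equation}\label{eq:main}
  \P(A^{(t)}\mid\kappa^{(t)})\ge 1-(C-1)e^{-nr}.
\end{equation}
In particular, with $\epsilon=\eta=\sqrt r/2$,
\begin{equation}\label{eq:original}
  \P(A^{(t)}\mid\kappa^{(t)})
  \ge 1-2C\exp\left(-2n\left[\epsilon^2+\frac{\eta^2}{C^2}\right]\right)
  \ge 1-2C\exp\left(-2\eta^2\,\frac{n}{C^2}\right).
\end{equation}
\end{theorem}

Eq.~\ref{eq:original} is Theorem~5.1 of \citet{gupta2021}, who write the last exponent as $-\mathcal O(n/C^2)$. As in their statement, the constants depend only on $\kappa^{(t)}$ and $q$, and $n$ need not be large (see Appendix~\ref{app:feedback} for the proof).

\section{Estimating the Exponent}
\label{sec:exponent}

The proof of Theorem~\ref{thm:main} has one free parameter for each pair of neighboring categories. Choosing it explicitly gives a closed form. The proofs for this section are in Appendix~\ref{app:exponent}.

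\begin{cor}[\textbf{Explicit Exponent}]\label{cor:explicit}
Theorem~\ref{thm:main} holds with
\[
  r=\min_{2\le v\le C}\ \frac{(q_v-q_{v-1})^2}{8q_v}\cdot\frac{\kappa_v\kappa_{v-1}}{\kappa_v+\kappa_{v-1}}.
\]
\end{cor}

Thus $\P(A^{(t)}\mid\kappa^{(t)})\to1$ whenever $nr-\log C\to\infty$, even if $C$, $\kappa$, and $q$ vary with $n$. For balanced recommendations $\kappa_v=1/C$ and evenly spaced $q_v=v/C$, we get $r=1/(16C^3)$. With balanced recommendations, no choice of $q$ gives a better order.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Let $C\ge3$ and $\kappa_v=1/C$ for all $v$. For every $q_1<\dots<q_C$,
\[
  1-\P(A^{(t)}\mid\kappa^{(t)})\ge\frac14\exp\left(-\frac{\pi^2 n}{C(C-1)^2}\right).
\]
\end{theorem}

This shows that the constant in $\mathcal O(n/C^2)$, which the original theorem allows to depend on $\kappa^{(t)}$ and $q$, cannot be made absolute by any proof. Limits in which $C$ grows, such as Corollary~5.1 of \citet{gupta2021}, must take this dependence into account, as the condition $nr-\log C\to\infty$ does.

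\section{Conclusion}
\label{sec:conclusion}

By cancelling the random normalization, we prove the feedback-loop theorem of \citet{gupta2021} without perturbation estimates or a cited concentration inequality. The same calculation gives an explicit exponent. It uses the first stage only through the bound $T\le n$ and the generating function of the link counts, so applying it to richer models of user response is a natural next step.

\begin{thebibliography}{99}

\bibitem[Chaney et~al.(2018)]{chaney2018}
Chaney, A.~J.~B., Stewart, B.~M., and Engelhardt, B.~E. How algorithmic confounding in recommendation systems increases homogeneity and decreases utility. In \emph{RecSys}, 2018.

\bibitem[Chernoff(1952)]{chernoff1952}
Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[De~Pasquale et~al.(2026)]{depasquale2026}
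De~Pasquale, G., Dean, S., and Frasca, P. Recommender systems as control systems. arXiv:2605.01503, 2026.

\bibitem[Del~Moral et~al.(2011)]{delmoral2011}
Del~Moral, P., Hu, P., and Wu, L. On the concentration properties of interacting particle processes. arXiv:1107.1948, 2011.

\bibitem[Douc et~al.(2011)]{douc2011}
Douc, R., Garivier, A., Moulines, E., and Olsson, J. Sequential Monte Carlo smoothing for general state space hidden Markov models. \emph{Annals of Applied Probability}, 21(6), 2011. arXiv:1202.2945.

\bibitem[Gallager(1965)]{gallager1965}
Gallager, R.~G. A simple derivation of the coding theorem and some applications. \emph{IEEE Transactions on Information Theory}, 11(1):3--18, 1965.

\bibitem[Gupta et~al.(2021)]{gupta2021}
Gupta, S., Wang, H., Lipton, Z.~C., and Wang, Y. Correcting exposure bias for link recommendation. In \emph{ICML}, PMLR 139:3953--3963, 2021. arXiv:2106.07041.

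\bibitem[Jiang et~al.(2019)]{jiang2019}
Jiang, R., Chiappa, S., Lattimore, T., Gy\"orgy, A., and Kohli, P. Degenerate feedback loops in recommender systems. In \emph{AIES}, 2019.

\bibitem[Kailath(1967)]{kailath1967}
Kailath, T. The divergence and Bhattacharyya distance measures in signal selection. \emph{IEEE Transactions on Communication Technology}, 15(1):52--60, 1967.

\bibitem[Mansoury et~al.(2020)]{mansoury2020}
Mansoury, M., Abdollahpouri, H., Pechenizkiy, M., Mobasher, B., and Burke, R. Feedback loop and bias amplification in recommender systems. In \emph{CIKM}, 2020.

\bibitem[Roitershtein et~al.(2019)]{roitershtein2019}
Roitershtein, A., Rastegar, R., Chapkin, R.~S., and Ivanov, I. Extinction scenarios in evolutionary processes: A multinomial Wright--Fisher approach. arXiv:1911.11874, 2019.

\bibitem[Vit\'anyi(1999)]{vitanyi1999}
Vit\'anyi, P. A discipline of evolutionary programming. arXiv:cs/9902006, 1999.

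\end{thebibliography}

\clearpage
\appendix

\section{Feedback Loops}
\label{app:feedback}

\begin{lemma}[\textbf{One Pair}]\label{lemma:pair}
Let $h(u)=\exp(e^u-1)-1$. For $v\ne w$ and $\lambda\ge0$,
\[
  \P\left(\frac{M_v}{\kappa_v}\le\frac{M_w}{\kappa_w}\right)\le e^{nF_{vw}(\lambda)},
  \quad\text{where}\quad
  F_{vw}(\lambda)=\kappa_vq_v\,h(-\lambda/\kappa_v)+\kappa_wq_w\,h(\lambda/\kappa_w).
\]
\end{lemma}

\begin{proof}
Let $p$ be the conditional probability of the event given $N$, and put
\[
  x=e^{-\lambda/\kappa_v},\qquad y=e^{\lambda/\kappa_w},\qquad W=(x-1)N_v+(y-1)N_w.
\]
On the event, $x^{M_v}y^{M_w}\ge1$. Given $N$ with $T>0$, the variable $x^{M_v}y^{M_w}$ is a product of $n$ independent positive factors, one per recommendation, each with mean $1+W/T$. Markov's inequality gives $p\le(1+W/T)^n\le e^{nW/T}$. Since $p\le1$ and $T\le n$,
\[
  p\le p^{T/n}\le e^{W}.
\]
The bound $p\le e^W$ also holds if $T=0$, since then $W=0$. For any category $z$ and real $s$,
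\[
  \E[e^{sN_z}]=\bigl(1+q_z(e^s-1)\bigr)^{n\kappa_z}\le\exp\bigl(n\kappa_zq_z(e^s-1)\bigr).
\]
Hence $\E[p]\le\E[e^{(x-1)N_v}]\,\E[e^{(y-1)N_w}]\le e^{nF_{vw}(\lambda)}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\begin{theorem*}
If $q_1<\dots<q_C$, then Eqs.~\ref{eq:main} and~\ref{eq:original} hold for some $r=r(\kappa,q)>0$ and $\epsilon=\eta=\sqrt r/2$.
\end{theorem*}

\begin{proof}
By cross-multiplication, $\kappa^{(t+1)}_{vw}>\kappa^{(t)}_{vw}$ if and only if $M_v/\kappa_v>M_w/\kappa_w$ (both fail if $M_v=M_w=0$). By transitivity, $A^{(t)}$ occurs as soon as this holds for the $C-1$ pairs with $w=v-1$.

For each such pair, $h(0)=0$ and $h'(0)=1$ give
\[
  F_{vw}(0)=0,\qquad F_{vw}'(0)=q_w-q_v<0.
\]
So $F_{vw}(\lambda_v)<0$ for some $\lambda_v>0$. Put $r=\min_{2\le v\le C}\bigl(-F_{v,v-1}(\lambda_v)\bigr)>0$. Like the functions $F_{vw}$, it depends only on $\kappa$ and $q$. Lemma~\ref{lemma:pair} and the union bound give Eq.~\ref{eq:main}. Eq.~\ref{eq:original} follows because $2\eta^2/C^2\le2[\epsilon^2+\eta^2/C^2]\le r$.
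\end{proof}

\begin{remark*}
Independence between the counts $N_z$ is not essential. With only their binomial marginals, $p\le\sqrt p\le e^{W/2}$ and the Cauchy--Schwarz inequality give Lemma~\ref{lemma:pair} with $F_{vw}/2$ in place of $F_{vw}$. Theorem~\ref{thm:main} then holds with $r/2$.
\end{remark*}

\section{Estimating the Exponent}
\label{app:exponent}

\noindent\textbf{Proof of Corollary~\ref{cor:explicit}}

\begin{proof}
The function $h$ is the composition of $e^u-1$ with itself, so $h(u)=u+\sum_{k\ge2}a_ku^k$ with all $a_k\ge0$. Since $h(1/2)=0.913\ldots<1$, for $|u|\le1/2$ we have
\[
  h(u)-u\le4u^2\sum_{k\ge2}a_k2^{-k}=4u^2\bigl(h(1/2)-1/2\bigr)\le2u^2.
\]
For $w=v-1$, let $g=q_v-q_w$, $L=1/\kappa_v+1/\kappa_w$, and $\lambda_v=g/(4q_vL)$. Both $\lambda_v/\kappa_v$ and $\lambda_v/\kappa_w$ are at most $\lambda_vL\le1/4$. Using $q_w\le q_v$, we get
\[
  F_{vw}(\lambda_v)\le-\lambda_vg+2\lambda_v^2q_vL=-\frac{g^2}{8q_vL}.
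\]
Use these $\lambda_v$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $m=n/C$, and write $q_z=\sin^2\theta_z$ with $\theta_z\in[0,\pi/2]$. Some pair with $w=v-1$ satisfies
\[
  0<\Delta:=\theta_v-\theta_w\le\frac{\pi}{2(C-1)}\le\frac\pi4.
\]
On the event $B=\{M_v\le M_w\}$, the event $A^{(t)}$ fails. Let $\P$ be the law of $(N,M)$, and let $\Q$ be its law when $q_v$ and $q_w$ are exchanged. Since $\kappa_v=\kappa_w$, symmetry gives $\Q(B^c)=\P(M_w>M_v)\le\P(B)$.

The conditional law of $M$ given $N$ is the same under $\P$ and $\Q$, and only two of the independent coordinates of $N$ change their law. Summing over the values $\omega$ of $(N,M)$ and using the binomial theorem in those two coordinates,
\[
  \sum_\omega\sqrt{\P(\omega)\Q(\omega)}
  =\left(\sqrt{q_vq_w}+\sqrt{(1-q_v)(1-q_w)}\right)^{2m}=(\cos\Delta)^{2m}.
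\]
By the Cauchy--Schwarz inequality on $B$ and on $B^c$, the same sum is at most
\[
  \sqrt{\P(B)\Q(B)}+\sqrt{\P(B^c)\Q(B^c)}\le2\sqrt{\P(B)}.
\]
Integrating $\tan u\le2u$, which holds on $[0,\pi/4]$, gives $\cos\Delta\ge e^{-\Delta^2}$. Therefore
\[
  \P(B)\ge\frac14(\cos\Delta)^{4m}\ge\frac14e^{-4m\Delta^2}\ge\frac14\exp\left(-\frac{\pi^2n}{C(C-1)^2}\right).\qedhere
\]
\end{proof}

\end{document}
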